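# Learning location mixtures with arbitrary noise: a sharp trade-off between separation and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixture of at most $k$ translates of a noise law $D$ on $\mathbb R^d$, where $D$ can be sampled. We assume only that the one-dimensional marginals of $D$ have first absolute moment at most $\sigma$. Let the centers be $\Delta\sigma$ apart, with $\Delta$ larger than an absolute constant. We give an algorithm that recovers the centers and weights, in any dimension, with $\exp(k^{O(1/\Delta^2)}\,\mathrm{polylog})$ samples and operations. We also show that $\exp(k^{\Omega(1/\Delta^2)})$ samples can be necessary for $\Delta$ up to a small multiple of $\sqrt{\log k/\log\log k}$. Hence quasi-polynomial learning is possible for every such noise exactly when $\Delta=\Omega(\sqrt{\log k/\log\log k})$. At this separation the samples need not be clusterable, and the frequencies near the origin do not carry enough information. The main step is geometric: a polynomial of low degree concentrates any finitely supported measure on a set that stays separated under a low-dimensional projection.

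## 1 Introduction

A location mixture is a law
$$\mu=\nu\star D,\qquad \nu=\sum_{j=1}^{k_0}w_j\delta_{y_j},\qquad k_0\le k .$$
A sample from $\mu$ is a random center $y_j$ plus independent noise $Z\sim D$. The task is to recover the centers and the weights.

Chakraborty and Narayanan [CN20] treated Gaussian $D$ by Fourier deconvolution. They projected to dimension $O(\log k)$ and divided by the characteristic function $\hat D$ on a ball. The identity $\hat\mu=\hat\nu\hat D$ holds for every noise, so one may ask how much separation is needed when the noise is arbitrary. Both steps then break down. A random projection shrinks the distances between centers, and $\hat D$ may vanish on large sets. Higher moments may also fail to exist.

Throughout, $k\ge2$, $R\ge1$, and
$$\mathbb E|\langle u,Z\rangle|\le\sigma\ \text{ for all unit }u,\qquad |y_i-y_j|\ge\Delta\sigma\ (i\ne j),\qquad |y_j|\le R\sigma,\qquad w_j\ge w. \tag{1}$$
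The first condition holds for every centered law with covariance $\preceq\sigma^2I$. For an accuracy $\varepsilon\in(0,1)$, put $K=10kdR/(w\varepsilon)$.

**Main Theorem.** *There are absolute constants $C_0,C,c>0$ with the following properties.*

1. *Let $\Delta\ge C_0$. There is an algorithm that is given the bounds in (1), $k$, $\varepsilon$, and samples from $\mu$ and from $D$. With probability at least $9/10$ it returns all centers within $\varepsilon\sigma$ and all weights within $\varepsilon$. The number of samples and arithmetic operations is at most*
$$\exp\big(k^{C/\Delta^2}\log^CK\big).$$
2. *Let $k\ge C$ and $1\le\Delta\le c\sqrt{\log k/\log\log k}$. There is a centered product law $D$ with covariance $\preceq I$, in dimension at most $\log k$, for which the following holds. Suppose an estimator, which may know $D$, finds the set of centers within Hausdorff distance less than $\Delta/2$ with probability $2/3$, for all mixtures satisfying (1) with $\sigma=1$, $R=k$, $w=1/(2k)$. Then it uses at least $\exp(k^{c/\Delta^2})$ samples.*

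Suppose that $d,R,1/w,1/\varepsilon$ are polynomial in $k$, and let $n^*$ be the optimal sample complexity, or the optimal running time, against the worst noise. Then
$$\log\log n^*=\Theta\!\left(\frac{\log k}{\Delta^2}\right)\qquad\text{for } C_0\le\Delta\le c\sqrt{\frac{\log k}{\log\log k}} .$$
Moreover, $n^*$ is quasi-polynomial if and only if $\Delta=\Omega(\sqrt{\log k/\log\log k})$. In particular, the Gaussian separation $\sqrt{\log k}$ suffices in quasi-polynomial time for every noise satisfying (1). We do not obtain polynomial time at that separation.

### 1.1 Earlier works on mixture learning

For Gaussians, the separation bounds of [Das99, VW04] were lowered to polylogarithmic in $k$, in quasi-polynomial time, by [DKS18, HL18, KSS18]. Regev and Vijayaraghavan [RV17] showed that $\sqrt{\log k}$ is the threshold for polynomially many samples. Polynomial time was reached near this threshold in [LL22], and at it, under a diameter condition, in [DK24]. The moment methods extend to Poincaré and subgaussian laws [KSS18, LL22, DHPT24], which have light tails. Under a covariance bound alone, the optimal separation for clustering is of order $\sqrt k$ [DKLP23].

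The closest works are the Fourier methods. Qiao et al. [QGR+22] sharpened the low-dimensional Gaussian results and allowed other known noise laws, at a cost exponential in $d$. Kalavasis et al. [KKLZ26] obtained polynomial time in any dimension when $|\hat D|$ decays at most polynomially. Both need a lower bound on $|\hat D|$ throughout a ball of frequencies.

| Reference | Noise | Separation | Complexity |
|---|---|---|---|
| [CN20] | Gaussian | $C\sqrt{\min(d,k)}$; $c\sqrt d$ if $k\ge2^d$ | polynomial |
| [DK24] | Gaussian | $C\sqrt{\log k}$, restricted diameter | polynomial |
| [LL22] | Poincaré, sampled | $\log^{1+c}k$, restricted diameter | polynomial |
| [KKLZ26] | known, slow Fourier decay | inverse polynomial | polynomial |
| [DKLP23] | unknown, bounded covariance | $C\sqrt k$ | polynomial (clustering) |
| This paper | first moment, sampled | $c\sqrt{\log k/\log\log k}$ | quasi-polynomial |
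| This paper | first moment, sampled | any $\Delta\ge C_0$ | $\exp(k^{O(1/\Delta^2)}\mathrm{polylog})$ |

### 1.2 Our contributions

1. We determine the trade-off between separation and complexity for the worst noise, up to the constant in the top exponent and polylogarithmic factors.
2. We prove stability against every competing mixing measure on the ball, whether or not it is sparse or separated (Theorem 7). The estimator can therefore be a linear program.
3. We give a dimension reduction that reweights the centers by a polynomial and then projects, losing only a constant factor in the separation (Lemmas 4 and 5).

### 1.3 Organization of the paper

Section 2 outlines the argument, and Section 3 reduces the search to a finite list. Section 4 develops the stability theorem. Section 5 gives the algorithm and Section 6 the lower bound. Sections 7 and 8 discuss the hypotheses and open problems. The proofs are in the appendices.

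## 2 Outline of techniques used

Suppose that $\nu'\star D\approx\nu\star D$, and put $\tau=\nu'-\nu$. We must show that $\tau$ is small.

In dimension $r\ll\Delta^2$ the noise vector is usually much shorter than the separation. Convolution with $D$ then barely changes a smooth function that varies on the scale $\Delta$. This yields test functions that identify $\nu$, with no division by $\hat D$.

Two observations bring high dimension down to this case.

First, $\hat\tau\approx0$ on the open set where $\hat D$ is not small, so the derivatives of $\hat\tau$ are small there too. Hence $(p\tau)\star D\approx0$ for every polynomial $p$ of low degree. We may thus reweight the centers by $p$, although we only see them after the noise is added.

Second, any $r$ linear forms satisfy a polynomial relation of degree about $rk^{1/r}$ on the $k$ centers. On a subset where the derivatives of such a relation are nearly constant, all secants of a given length lie near a common hyperplane. Using several random $r$-tuples of forms, we show that these secants lie near a subspace of dimension less than $r$. A random product of polynomials concentrates any weights on such a subset.

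We credit the following ideas.

- The second observation is a quantitative relative of Thom's lemma and of the decomposition of semialgebraic sets into Lipschitz cells [Kur92].
- Comparing a polynomial with its random directional derivatives follows Kane [Kan11].
- The random product adapts the isolation lemma [MVV87].
- The test functions play the role of the dual certificates of super-resolution [CFG14].

## 3 Preprocessing & reduction

By scaling, take $\sigma=1$. Let $Y$ be the set of centers and $\mathcal B$ the closed ball of radius $R$ about the origin. Write $\hat\tau(\xi)=\int e^{i\langle\xi,y\rangle}d\tau(y)$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

**Convention.** Put
$$r=\min\{\lfloor\Delta^2/C_0^2\rfloor,\lceil\log_2k\rceil\},\qquad m=r\lceil k^{1/r}\rceil,\qquad \Lambda=k^{1/r}\log K .$$
The symbol $\mathrm{poly}$ stands for $\Lambda^C$, where the absolute constant $C$ may change between occurrences. Since $k^{1/r}\le2k^{2C_0^2/\Delta^2}$, part 1 of the Main Theorem amounts to the bound $\exp(\mathrm{poly})$. We use the real-arithmetic model.

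The assumption on the noise enters only through the next lemma.

**Lemma 1.** *The function $\hat D$ is $1$-Lipschitz. For every matrix $A$, we have $\mathbb E|AZ|\le\sqrt{\pi/2}\,\|A\|_F$.*

The following lemma confines the search to a finite set. It is a form of the small-cover theorem of Diakonikolas and Kane [DK20], and we include a direct proof.

**Lemma 2.** *Let $\varepsilon_1=\exp(-\mathrm{poly})$. With $\exp(\mathrm{poly})$ samples and operations one can compute a set $L\subset\mathcal B$ that, with probability $0.99$, has a point within $\varepsilon_1$ of every center.*

## 4 Analysis in arbitrary dimension

### 4.1 Multiplying by polynomials

**Lemma 3.** *Let $\tau$ be a difference of two probability measures on $\mathcal B$. Let $\xi\in\mathbb R^d$, $N\ge1$ and $\theta\in(0,1)$. Suppose that $|\hat\tau\hat D|\le(\theta/2N)^{N+2}$ at all points $\xi+(\theta/N)\alpha$ with $\alpha\in\mathbb Z_{\ge0}^d$ and $|\alpha|_1\le N$. Then every polynomial $P$ of degree at most $N$ satisfies*
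$$|\hat D(\xi)\,\widehat{P\tau}(\xi)|\le4\theta R^{N+1}\|P\| .$$

### 4.2 Flattening the centers

Call a polynomial $q$ *$\beta$-steady* on a set $Y'$ if
$$|q(y)-q(y')|\le\beta\max\{1,|q(y)|\}\qquad\text{for all }y,y'\in Y'.$$

**Lemma 4.** *There are $\beta\in[1/\mathrm{poly},1]$ and a family $\mathcal Q$ of at most $\mathrm{poly}$ polynomials, each of degree at most $m$ and norm at most $\exp(\mathrm{poly})$, with the following property. If every $q\in\mathcal Q$ is $\beta$-steady on $Y'\subset Y$, then there is a linear map $A:\mathbb R^d\to\mathbb R^n$, with $n\le\mathrm{poly}$, such that:*

*(a) $|A(y-y')|\ge1$ for all distinct $y,y'\in Y'$;*

*(b) $\|A\|_F\le3\sqrt r/\Delta\le3/C_0$;*

*(c) each $A^{\mathsf T}\zeta$ is a sum of at most $2n$ terms $ty$ with $y\in Y$ and $|t|\le|\zeta|$.*

**Lemma 5.** *There is $Q=\exp(\mathrm{poly})$ with the following property. Let $\kappa_1,\dots,\kappa_{k_0}\ge0$, not all zero, and let $H\ge1$. Then there is a polynomial $p\ge1$ such that:*

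*(a) $\deg p\le H\log Q$ and $\|p\|\le Q^H$, and the gradient and Hessian of $\log p$ have norm at most $HQ$ on $\mathcal B$;*

*(b) every $q\in\mathcal Q$ is $\beta$-steady on $\{y_j:j\in G\}$, where*
$$G=\{j:\ p(y_j)\kappa_j>e^{-H}\max_ip(y_i)\kappa_i\}.$$

### 4.3 Low-dimensional test functions

Let $\|f\|_{C^l}$ be the supremum of the operator norms of the derivatives of $f$ of orders $0,\dots,l$. If $f(x)=\int e^{i\langle\zeta,x\rangle}d\pi(\zeta)$, put $\|f\|_*=\int(1+|\zeta|)\,d|\pi|(\zeta)$.

**Lemma 6.** *Let $A:\mathbb R^d\to\mathbb R^n$ satisfy $n\le\mathrm{poly}$ and $\|A\|_F\le3/C_0$. Put $\mathcal Sf(x)=\mathbb Ef(x+AZ)$. Let $x_j\in\mathbb R^n$ be at most $k$ points at mutual distance at least $1$, and put $\omega(x)=\min\{1,\min_j|x-x_j|^2\}$. If $C_0$ is large enough, each of the following can be achieved by a real $f$ with $\|f\|_*\le\exp(\mathrm{poly})$ and $\|\mathcal Sf\|_{C^2}\le C$.*

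*(a) $\mathcal Sf(x_j)=a_j$ and $\nabla\mathcal Sf(x_j)=0$ for all $j$, for prescribed $a_j\in[-1,1]$.*

*(b) $\mathcal Sf(x_j)=0$ for all $j$, and $\mathcal Sf\ge\omega/2$ everywhere.*

### 4.4 Stability of deconvolution

**Theorem 7.** *There are $J\le\mathrm{poly}$ and $\eta=\exp(-\mathrm{poly})$, depending only on $\Lambda$, with the following property. Let $\nu'$ be any probability measure on $\mathcal B$. Suppose that $|(\hat\nu'-\hat\nu)\hat D|\le\eta$ on*
$$\Xi^*=\Big\{\sum_{i=1}^Jt_iz_i:\ z_i\in Y\cup\{e_1,\dots,e_d\},\ |t_i|\le1/\eta\Big\}.$$
*Then $\nu'(B(y_j,\varepsilon))\ge w_j-\varepsilon$ for every $j$.*

In particular, the conclusion holds whenever $\nu'\star D$ is within total variation distance $\eta/2$ of $\mu$.

## 5 Estimating centers and weights

Put $\varepsilon'=\varepsilon w/(4k)$, and take $J,\eta$ from Theorem 7 at accuracy $\varepsilon'$. This changes $\Lambda$ by at most a constant factor. Decrease $\eta$ so that $\eta\le1/(100JR)$, and put $\varepsilon_1=\eta^5$.

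**Algorithm LearnMixture.**

1. Compute the list $L$ of Lemma 2.
2. Let $\Xi$ consist of all sums $\sum_{i\le J}t_iz_i$ with $z_i\in L\cup\{e_1,\dots,e_d\}$, $t_i\in\varepsilon_1\mathbb Z$ and $|t_i|\le1/\eta$.
3. From $C\eta^{-2}\log(2|\Xi|)$ fresh samples of each law, form the empirical characteristic functions $\hat\mu_e$ and $\hat D_e$.
4. By linear programming, find a probability measure $\nu'$ on $L$ that minimizes the largest absolute value of the real and imaginary parts of $\hat\nu'\hat D_e-\hat\mu_e$ on $\Xi$.
5. Call $z\in L$ heavy if $\nu'(B(z,2\varepsilon'))\ge w/2$. Output a maximal $1$-separated set of heavy points, and give each such $z$ the weight $\nu'(B(z,1))$.

**Proposition 8.** *LearnMixture satisfies part 1 of the Main Theorem.*

## 6 The lower bound

The construction matches moments, as in [MV10, RV17, QGR+22]. It uses a noise whose Fourier transform has compact support.

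**Proposition 9.** *Let $\Delta\ge1$, $d=\lceil10^4\Delta^2\rceil$, and let $N$ be an integer with $2^N\ge d$. Let $D$ have independent coordinates with density $\varphi(x)=\frac3{2\pi}(\frac{\sin x}x)^4$. There are probability measures $\nu,\nu'$ on $[-N,N]^d$ such that:*

- *each has at most $N^d+1$ atoms, which are $\Delta$-separated and have weight at least $1/(2N^d+1)$;*
- *their supports are at Hausdorff distance at least $\Delta$;*
- *$d_{\mathrm{TV}}(\nu\star D,\nu'\star D)\le d\,2^{-N}$.*

## 7 Discussions

### 7.1 Why not divide by $\hat D$ near the origin?

Lemma 1 permits division on a ball of constant radius, but those frequencies give a worse exponent. Let $d=\lceil40\Delta\rceil$ and $N\ge d$. The ball of radius $N/6$ contains $(N/6\Delta)^d>\binom{N+d}d$ points at mutual distance at least $\Delta$. Some $k=\binom{N+d}d+1$ of them therefore support a signed measure $\tau$ of total variation $1$ that annihilates all polynomials of degree at most $N$.

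By Taylor's theorem, $|\hat\tau|\le2^{-N}$ on the unit ball, and $N\ge k^{1/d}$. These frequencies must therefore be known to precision $\exp(-k^{\Omega(1/\Delta)})$. This is quasi-polynomial only for $\Delta=\Omega(\log k/\log\log k)$. Theorem 7 does quadratically better because it uses distant frequencies, wherever $\hat D$ happens not to vanish.

### 7.2 Why are samples of the noise needed?

For even $k$, the uniform measure $\nu$ on the points $\pm\sqrt{k/2}\,e_a$, $a\le k/2$, has identity covariance and separation $\sqrt k$. If $\nu'$ is a rotated copy, then in $\nu\star\nu'$ either factor may be the noise. With unknown noise, the centers are thus not identifiable even at separation $\sqrt k$.

## 8 Conclusion and open problems

For the worst noise with a first moment, the complexity of learning a separated location mixture is governed by $k^{\Theta(1/\Delta^2)}$ in the exponent. The threshold for quasi-polynomial learning is $\sqrt{\log k/\log\log k}$.

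Our polylogarithmic exponents are large. It remains open whether $\Delta=C\sqrt{\log k}$ permits polynomial time, or even polynomially many samples, for every such noise. By [RV17], no smaller order of separation could. It would also be interesting to remove the dependence on $R$.

## References

- [CFG14] E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
- [CN20] S. Chakraborty, H. Narayanan. A Fourier analytic approach to Gaussian mixture learning. arXiv:2004.05813.
- [Das99] S. Dasgupta. Learning mixtures of Gaussians. FOCS 1999.
- [DHPT24] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. 2024.
- [DK20] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
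- [DKLP23] I. Diakonikolas, D. Kane, J. Lee, T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [HL18] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
- [Kan11] D. Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS 2011.
- [KKLZ26] A. Kalavasis, P. Kothari, S. Li, M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.
- [KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [Kur92] K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. *Real Algebraic Geometry*, Springer, 1992.
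- [LL22] J. Li, A. Liu. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [MV10] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
- [MVV87] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- [QGR+22] M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, M. Zaheer. A Fourier approach to mixture learning. arXiv:2210.02415.
- [RV17] O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS 2017.
- [VW04] S. Vempala, G. Wang. A spectral algorithm for learning mixture models. *J. Comput. System Sci.*, 2004.

## A Technical discussions

**Gaussian estimates.** For a matrix $M$, a standard Gaussian vector $g$ and $B\ge1$,
$$\mathbb P\big[\,\|M\|_F/B\le|Mg|\le B\|M\|_F\,\big]\ge1-3/B. \tag{2}$$
Both tails follow from Markov's inequality. For the lower one, use $\mathbb Ee^{-t|Mg|^2}\le(1+2t\|M\|_F^2)^{-1/2}$ with $t=B^2/\|M\|_F^2$.

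For an $r\times r$ standard Gaussian matrix,
$$\mathbb P\big[\text{all singular values lie in }[1/B,B/2]\big]\ge1-r^{3/2}/B-4r^2/B^2. \tag{3}$$
Indeed, if each of $r$ columns is at distance at least $t$ from the span of the others, the least singular value is at least $t/\sqrt r$. Here each such distance has the law of $|N(0,1)|$. The largest singular value is bounded by the Frobenius norm.

**Determinants.** For positive semidefinite $X,X'$,
$$\det(I+X+X')\le\det(I+X)\det(I+X'). \tag{4}$$

**Finite differences.** Put $s_a(y)=(e^{ihy_a}-1)/(ih)$. On $\mathcal B$ we have $|s_a|\le R$ and $|s_a-y_a|\le hR^2/2$. Hence
$$|s_{a_1}\cdots s_{a_l}-y_{a_1}\cdots y_{a_l}|\le lhR^{l+1}/2. \tag{5}$$
The product $s_{a_1}\cdots s_{a_l}$ is a combination of exponentials $e^{ih\langle\alpha,y\rangle}$, $|\alpha|_1\le l$. Its coefficients have total modulus at most $(2/h)^l$.

## B Proofs

### B.1 Proof of Lemma 1

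We have $|\hat D(\xi)-\hat D(\xi')|\le\mathbb E|\langle\xi-\xi',Z\rangle|\le|\xi-\xi'|$. For an independent standard Gaussian $g$,
$$\sqrt{2/\pi}\;\mathbb E|AZ|=\mathbb E|\langle A^{\mathsf T}g,Z\rangle|\le\mathbb E|A^{\mathsf T}g|\le\|A\|_F.\qquad\square$$

### B.2 Proof of Lemma 2

For a center $y$, put $z=y/R$ and $t_n=(1,z)^{\otimes n}$, so that $1\le|t_n|^2\le2^n$. For $0\le a\le d$, let $E_a$ contract the last tensor factor with the $a$-th basis vector. For $|b|\le1$ put $L_{a,b}=E_a-bE_0$. Then
$$E_0t_n=t_{n-1},\qquad L_{a,b}t_n=(z_a-b)t_{n-1},\qquad\|L_{a,b}\|^2\le2\quad(1\le a\le d).$$
Write $h_\theta(\Sigma)=\log\det(I+\Sigma/\theta)$, and set
$$\gamma=\frac{\varepsilon_1}{2R\sqrt d},\qquad n_0=\lceil C\log(k\Lambda)\rceil,\qquad\theta_0=(\gamma^2/6)^{n_0}.$$
Let $\mathcal C$ be a grid in $[-1,1]$ of mesh at most $2^{-n_0}\sqrt{\theta_0}$.

We build a tree of depth $n_0$. Its nodes are triples $(n,\Sigma,\theta)$ with $\Sigma\succ0$. A node *captures* $y$ if $t_nt_n^{\mathsf T}\preceq\Sigma$, or equivalently $t_n^{\mathsf T}\Sigma^{-1}t_n\le1$. Its *potential* is $h_\theta(\Sigma)$.

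*The root.* The matrix $M=\int t_{n_0}t_{n_0}^{\mathsf T}d\nu$ has rank at most $k$, and its entries are moments of order at most $2n_0$. On $|\xi|\le1/2$ we have $|\hat D|\ge1/2$, so $\hat\nu=\hat\mu/\hat D$ can be estimated there. By (5) and Hoeffding's inequality, $\exp(\mathrm{poly})$ samples give, with probability $0.99$, a symmetric $\tilde M$ with
$$\|\tilde M-M\|\le\gamma_0:=w\theta_0(d+1)^{-n_0}.$$
The root is $(n_0,(\tilde M+2\gamma_0I)/w,\theta_0)$, and it captures every center. By (4), its potential $h_0$ is at most $k\log(1+2^{n_0}/(w\theta_0))+3$. We choose the constant in $n_0$ so that $(2/3)^{n_0}h_0<\log2$.

*Expanding a node.* Let $h$ be its potential and put $\theta'=6\theta/\gamma^2$. If $h_{\theta'}(E_0\Sigma E_0^{\mathsf T})\le2h/3$, the only child is $(n-1,E_0\Sigma E_0^{\mathsf T},\theta')$. It captures whatever its parent does.

Otherwise, for $1\le a\le d$ and $b\in\mathcal C$, put $I_{a,b}=h_{3\theta}(L_{a,b}\Sigma L_{a,b}^{\mathsf T})$. Whenever $I_{a,b}\ge h/3$, create the child $(n,\Sigma',\theta')$ with
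$$\Sigma'=2\big(\Sigma^{-1}+L_{a,b}^{\mathsf T}L_{a,b}/3\theta\big)^{-1}.$$
Since $L_{a,b}^{\mathsf T}L_{a,b}+I\preceq3I$, its potential is at most $h_{6\theta}(\Sigma')\le h-I_{a,b}\le2h/3$. In addition, if every $a$ has some $b_a\in\mathcal C$ with $I_{a,b_a}<h/3$, output one such vector $(b_a)_a$.

For a fixed $a$, two values $b,b'$ with $I_{a,b},I_{a,b'}<h/3$ differ by less than $\gamma$. Otherwise
$$L_{a,b}^{\mathsf T}L_{a,b}+L_{a,b'}^{\mathsf T}L_{a,b'}\succeq\tfrac12\gamma^2E_0^{\mathsf T}E_0,$$
and (4) would give $I_{a,b}+I_{a,b'}\ge h_{\theta'}(E_0\Sigma E_0^{\mathsf T})>2h/3$.

*Correctness.* Suppose that a node of the second kind captures $y$. Let $b_a^*$ be the grid point nearest to $z_a$, so that $|L_{a,b_a^*}t_n|^2\le\theta_0\le3\theta$. If some $I_{a,b_a^*}\ge h/3$, the corresponding child captures $y$. If not, the node outputs a vector within $2\gamma$ of $z$ in each coordinate.

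All nodes have $\theta\le1$, so a capturing node has potential at least $\log2$. Hence no node of depth $n_0$ captures $y$, and a vector close to $z$ is output earlier. Let $L$ consist of the outputs, multiplied by $R$ and projected onto $\mathcal B$. The tree has at most $(2d|\mathcal C|)^{n_0}\le\exp(\mathrm{poly})$ nodes. $\square$

### B.3 Proof of Lemma 3

It suffices to treat a monomial $P$. If $|\hat D(\xi)|\le2\theta$, use $|\widehat{P\tau}|\le2R^N$.

Otherwise, Lemma 1 gives $|\hat D|\ge\theta$ at all the listed points, so $|\hat\tau|\le\theta^{-1}(\theta/2N)^{N+2}$ there. Apply (5) with $h=\theta/N$ to obtain
$$|\widehat{P\tau}(\xi)|\le\theta R^{N+1}+(2N/\theta)^N\theta^{-1}(\theta/2N)^{N+2}\le2\theta R^{N+1}.\qquad\square$$

### B.4 Proof of Lemma 4

Put $B=100rm^2$, $T=20rB^6$ and $\beta=T^{-2}$. In this proof, derivative tensors carry the Frobenius norm.

*Step 1: the family.* A *trial* consists of a standard Gaussian $r\times d$ matrix $U$ and independent standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^r$. Since $(\lceil k^{1/r}\rceil+1)^r>k$, some nonzero polynomial $F$ on $\mathbb R^r$ of degree at most $m$ vanishes on $UY$. Choose $F$ depending only on $U$, and put
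$$q_0=F,\qquad q_i=\partial_{g_i}q_{i-1}\quad(1\le i\le m).$$

Consider an $r$-tuple of pairs of centers $(x_l,x_l')$ whose secants $v_l=x_l'-x_l$ are linearly independent. Put $z_l=Ux_l$. Call the trial *good* for this tuple if both of the following hold.

- The restriction of $U$ to the span of the $v_l$ has singular values in $[1/B,B/2]$.
- For all $l$ and all $i+j\le m$,
$$B^{-j}|q_{i+j}(z_l)|\le\|\nabla^jq_i(z_l)\|\le B^j|q_{i+j}(z_l)|. \tag{6}$$

The tensor $\nabla^{j-1}q_{i+1}(z_l)$ is the contraction of $\nabla^jq_i(z_l)$ with the independent vector $g_{i+1}$. So (6) follows from at most $rm^2$ instances of (2). Together with (3), this shows that a trial is good with probability at least $1/2$.

There are at most $k^{2r}$ tuples. We can therefore fix $\lceil2r\log_2k\rceil+2$ trials, with all entries at most $\exp(\mathrm{poly})$ in modulus, such that every tuple has a good trial.

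Translation by $z$ changes $\|F\|$ by a factor of at most $(1+|z|)^m$, and $\|F(\cdot+z)\|\le e^{\sqrt r}\max_j\|\nabla^jF(z)\|$. So we can rescale each $F$ to have $\|F\|\le\exp(\mathrm{poly})$ and
$$\max_j\|\nabla^jF(z)\|\ge B^m(2RT)^{2m}\qquad\text{for all }z\in UY. \tag{7}$$
Rescaling does not affect goodness. Let $\mathcal Q$ consist of all $q_i\circ U$ and $(\partial_aq_i)\circ U$ from these trials.

*Step 2: secants of one length are nearly dependent.* Suppose that every member of $\mathcal Q$ is $\beta$-steady on $Y'$, and let $\Delta\le s\le2R$. We claim that $Y'$ does not have $r$ secants $v_l=x_l'-x_l$ with $s\le|v_l|<2s$, each at distance at least $s/2$ from the span of the others.

Suppose it does. Take a good trial and put $u_l=Uv_l$. Then $|u_l|\le Bs$, and the square matrix with columns $u_l$ has least singular value at least $s/(2\sqrt rB)$.

Put $\varrho=sT$. Choose $i$ maximizing $|q_i(z_1)|\varrho^i$, and put $\alpha=|q_i(z_1)|$. By (6) and (7), $\alpha\ge\varrho^m$. Since $q_0(z_1)=0$, we have $i\ge1$. Maximality gives $|q_{i-1+j}(z_1)|\le\alpha\varrho^{1-j}$ whenever $j\ge0$ and $i-1+j\le m$. These bounds are at least $1$, so steadiness gives
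$$|q_{i-1+j}(z_l)|\le2\alpha\varrho^{1-j}\qquad\text{for all }l. \tag{8}$$

Let $q=q_{i-1}$ and $\mathbf n=\nabla q(z_1)$. By (6), $\alpha/B\le|\mathbf n|\le\alpha B$. Steadiness of $q\circ U$ and of the $(\partial_aq)\circ U$ yields
$$|q(z_l+u_l)-q(z_l)|\le2\beta\alpha\varrho=\frac{2\alpha s}T,$$
$$|\langle\nabla q(z_l)-\mathbf n,u_l\rangle|\le\sqrt r\,\beta\alpha B^2s\le\frac{\alpha s}T.$$
By (6) and (8), the terms of order at least two in the Taylor expansion of $q(z_l+u_l)$ about $z_l$ total at most
$$\sum_{j\ge2}\frac{2\alpha\varrho^{1-j}B^j(Bs)^j}{j!}\le\frac{2\alpha B^4s}T.$$
Hence $|\langle\mathbf n,u_l\rangle|\le5\alpha B^4s/T$ for every $l$. The least singular value is therefore at most $5\sqrt rB^5s/T=s/(4\sqrt rB)$. This contradiction proves the claim.

*Step 3: the map.* For each $s\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $s\le2R$, consider the secants of $Y'$ with length in $[s,2s)$. Among tuples of $l\le r$ such secants, maximize $(2/s)^l$ times the volume of the parallelepiped they span. The empty tuple has value $1$. Let $V_s$ be the span of a maximizer.

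Deleting a member cannot increase the value, so each member is at distance at least $s/2$ from the span of the others. By Step 2 the maximizer has fewer than $r$ members. Adding a secant cannot increase the value either. So every secant $v$ of this scale is within $s/2$ of $V_s$, and $|P_{V_s}v|\ge s/2$, where $P_{V_s}$ is the orthogonal projection.

Define $Ay=\big((2/s)P_{V_s}y\big)_s\in\bigoplus_sV_s$. This gives (a) and $n\le r\log_2(4R)$. Part (b) follows from
$$\|A\|_F^2\le\sum_s\frac{4r}{s^2}\le\frac{16r}{3\Delta^2}.$$
Finally, $A^{\mathsf T}\zeta=\sum_s(2/s)\zeta_s$, and the coefficients of $\zeta_s$ in the chosen basis of secants are at most $2|\zeta_s|/s$. Since $s\ge2$, this gives (c). $\square$

### B.5 Proof of Lemma 5

Let $\mathcal F$ consist of the polynomials $1+(q-b)^2$. Here $q\in\mathcal Q$, and $b$ is either $0$ or a power of two between $1$ and $8\max\{1,\max_Y|q|\}$. Then $|\mathcal F|\le\mathrm{poly}$, and $0\le\log f\le\ell$ on $Y$ for all $f\in\mathcal F$, with $1\le\ell\le\mathrm{poly}$. Put $\beta'=\beta/10$.

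If every $\log f$ varies by at most $\beta'$ on a subset of $Y$, then every $q$ is $\beta$-steady there. To see this, let $x,x'$ be two values of $q$ and put $X=\max\{1,|x|\}$. The choice $b=0$ gives $|x'|\le2X$. Now choose $b\in[4X,8X)$. On $[-2X,2X]$ the derivative of $t\mapsto\log(1+(t-b)^2)$ is at most $-1/(10X)$. Hence $|x-x'|\le10\beta'X=\beta X$.

Put $h=\lceil4H/\beta'\rceil$ and $N=\lceil4|\mathcal F|\ell/\beta'\rceil$. Let
$$p=\prod_{f\in\mathcal F}f^{\,t_f},$$
where the $t_f$ are independent and uniform in $\{h,2h,\dots,Nh\}$. Since $f\ge1$ and $\sum_ft_f\le H\cdot\mathrm{poly}$, part (a) always holds.

Fix $f$ and all the other exponents. As a function of $t=t_f$, the quantity
$$\phi(t)=\max_{j:\kappa_j>0}\log\big(p(y_j)\kappa_j\big)$$
is convex, with slopes in $[0,\ell]$. Call $t$ bad if some $i,j\in G$ have $\log f(y_i)-\log f(y_j)>\beta'$. For bad $t$, use the index $i$ at $t+h$ and the index $j$ at $t-h$ to obtain
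$$\phi(t+h)+\phi(t-h)-2\phi(t)\ge h\beta'-2H\ge h\beta'/2 .$$
The second differences at $t=h,\dots,Nh$ are nonnegative and sum to at most $h\ell$. So at most $2\ell/\beta'$ values of $t$ are bad. By a union bound, with probability at least $1/2$ no exponent is bad. Any such choice gives (b). $\square$

### B.6 Proof of Lemma 6

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ near $0$, is supported in $(-1/4,1/4)$, and satisfies $|\chi_0^{(l)}|\le(Cl)^{2l}$ for $l\ge1$. Put $\chi(x)=\chi_0(|x|^2)$. Its $C^3$ norm is bounded independently of $n$.

For data $(a,b)=(a_j,b_j)_j$ with $b_j\in\mathbb R^n$, normed by $\max_j\max\{|a_j|,|b_j|\}$, put
$$\mathcal E(a,b)(x)=\sum_j\chi(x-x_j)\big(a_j+\langle b_j,x-x_j\rangle\big).$$
The summands have disjoint supports, so $\|\mathcal E(a,b)\|_{C^3}\le C\|(a,b)\|$. Let $\mathcal Jf=(f(x_j),\nabla f(x_j))_j$. Then $\mathcal{JE}$ is the identity. By Lemma 1,
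$$\|\mathcal Sf-f\|_{C^2}\le\mathbb E|AZ|\,\|f\|_{C^3}\le\frac4{C_0}\|f\|_{C^3}. \tag{9}$$
For large $C_0$, the operator $\mathcal{JSE}$ is within $1/2$ of the identity, so its inverse has norm at most $2$. For (a), take $f=\mathcal E(\mathcal{JSE})^{-1}(a,0)$.

For (b), put
$$f_0=1+\sum_j\chi(\cdot-x_j)\big(|\cdot-x_j|^2-1\big).$$
Then $f_0\ge\omega$, $\mathcal Jf_0=0$ and $\|f_0\|_{C^3}\le C$. Take $f=f_0-\mathcal E(\mathcal{JSE})^{-1}\mathcal{JS}f_0$. By (9), the difference $\mathcal Sf-f_0$ has $C^2$ norm at most $C/C_0\le1/2$. Its values and gradients vanish at the $x_j$. Hence $|\mathcal Sf-f_0|\le\omega/2$, which gives (b).

Each $f$ is a constant plus at most $k$ translates of functions $\chi\cdot(\text{a quadratic with bounded coefficients})$. These functions have derivatives of order up to $n+2$ bounded by $\exp(\mathrm{poly})$. Their Fourier transforms are therefore at most $\exp(\mathrm{poly})(1+|\zeta|)^{-n-2}$, and $\|f\|_*\le\exp(\mathrm{poly})$. $\square$

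### B.7 Proof of Theorem 7

Enlarge $Q$ in Lemma 5 so that $Q\ge K^C$ for a large absolute constant $C$. Put
$$H=30\log Q\le Q,\qquad\rho=Q^{-3},\qquad M=Q^{12}.$$

*Step 1: deficits.* For $|v|\le1$, define
$$\phi_{j,v}(y)=\big(1+\langle v,u\rangle-|u|^2\big)_+,\qquad u=(y-y_j)/\rho.$$
This function is supported in $B(y_j,2\rho)$. Put
$$\kappa_j=\max_{|v|\le1}\Big(w_j-\int\phi_{j,v}\,d\nu'\Big)_+ .$$
Since $\phi_{j,0}$ is at most the indicator of $B(y_j,\varepsilon)$, it suffices to prove $\max_j\kappa_j\le\varepsilon$. Assume that the $\kappa_j$ are not all zero.

Apply Lemma 5 to obtain $p$ and $G$. Apply Lemma 4 to $Y'=\{y_j:j\in G\}$ to obtain $A$. Relabel so that $j=1$ maximizes $p(y_j)\kappa_j$, and let $v_1$ attain $\kappa_1$. Lemma 6 applies to the points $x_j=Ay_j$, $j\in G$.

*Step 2: the test function.* Lemma 6(a), applied to each coordinate and rescaled, gives functions $\Phi,\Psi,I$ of the form $\mathcal Sf$. They have zero derivatives at the $x_j$, and
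$$\Phi(x_j)=y_j,\qquad\Psi(x_j)=|y_j|^2,\qquad I(x_j)=\mathbf 1_{j=1}\qquad(j\in G).$$
Let $W=\mathcal Sf$ come from Lemma 6(b). If $x_j$ is nearest to $x$, then
$$|\Phi(x)-y_j|\le C\sqrt dR\,\omega(x),\qquad\big|\Psi(x)-|y_j|^2\big|\le CR^2\omega(x).$$
For a large absolute constant $C'$, put
$$g(y)=|y|^2-2\langle y,\Phi(Ay)\rangle+\Psi(Ay)+C'\sqrt dR^2\,W(Ay).$$
Then $g=0$ on $Y'$, and $g(y)\ge\operatorname{dist}(y,Y')^2$ on $\mathcal B$. Also $\|g\|_{C^2(\mathcal B)}\le Q$.

Next, put
$$\lambda(y)=-\Big(1+\big\langle v_1/\rho-\nabla\log p(y_1),\,y-y_1\big\rangle\Big)I(Ay).$$
Then $\|\lambda\|_{C^2(\mathcal B)}\le Q^4$. Finally, define
$$\psi=Mg+\lambda,\qquad\bar p=p/p(y_1),\qquad h=\bar p\,\psi.$$
We have $h(y_1)=-1$, and $h(y_j)=0$ for the other $j\in G$.

*Step 3: a pointwise bound.* We claim that, for suitable $|v_j|\le1$,
$$h\ge-\phi_{1,v_1}+\sum_{j\notin G}h(y_j)\,\phi_{j,v_j}\qquad\text{on }\mathcal B. \tag{10}$$

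If $\operatorname{dist}(y,Y')\ge\rho$, then $Mg\ge Q^6\ge|\lambda|$. Within $\rho$ of $y_j$, for $j\in G\setminus\{1\}$, we have $|\lambda|\le Q^4|y-y_j|^2\le Mg$. So $h\ge0$ outside $B(y_1,\rho)$.

On $B(y_1,\rho)$, the derivatives of $\log p$ are bounded by $HQ\le Q^2$. Hence $1/2\le\bar p\le2$, and the Hessian of $\bar p\lambda$ has norm at most $Q^9$. At $y_1$, the function $\bar p\lambda$ has value $-1$ and gradient $-v_1/\rho$. With $u=(y-y_1)/\rho$, we obtain
$$h\ge-1-\langle v_1,u\rangle+(M/2-Q^9)\rho^2|u|^2\ge-1-\langle v_1,u\rangle+|u|^2\ge-\phi_{1,v_1}.$$

On $B(y_j,2\rho)$, for $j\notin G$, we have $g\ge1$ and so $\psi\ge M/2$. Since $\|\psi\|_{C^2(\mathcal B)}\le2MQ$, the gradient and Hessian of $\log h$ have norm at most $Q^3=1/\rho$ there. Put $v_j=\rho\nabla\log h(y_j)$ and $u=(y-y_j)/\rho$. Then
$$\frac{h(y)}{h(y_j)}\ge1+\log\frac{h(y)}{h(y_j)}\ge1+\langle v_j,u\rangle-|u|^2 .$$
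As $h\ge0$ there, $h\ge h(y_j)\phi_{j,v_j}$. The balls are disjoint, so (10) follows.

*Step 4: a lower bound on the integral.* Put $\tau=\nu'-\nu$. By (10),
$$\int h\,d\tau\ge\kappa_1-\sum_{j\notin G}h(y_j)\kappa_j .$$
For $j\notin G$ we have $h(y_j)\kappa_j\le2MQe^{-H}\kappa_1\le\kappa_1/(2k)$. Multiply by $p(y_1)$ and use $p\ge1$ to obtain
$$\int p\psi\,d\tau\ge\tfrac12p(y_1)\kappa_1\ge\tfrac12\max_j\kappa_j. \tag{11}$$

*Step 5: an upper bound on the integral.* The function $p\psi$ is a sum of $O(d)$ terms $P(y)\,\mathcal Sf(Ay)$. Here $\deg P\le N\le\mathrm{poly}$, and $\|P\|,\|f\|_*\le\exp(\mathrm{poly})$. If $f(x)=\int e^{i\langle\zeta,x\rangle}d\pi(\zeta)$, then
$$\int P(y)\,\mathcal Sf(Ay)\,d\tau(y)=\int\hat D(A^{\mathsf T}\zeta)\,\widehat{P\tau}(A^{\mathsf T}\zeta)\,d\pi(\zeta).$$

Take $J\ge2n+N$ and $\eta\le(\theta/2N)^{N+2}$, with $\theta$ to be chosen. For $|\zeta|\le1/\eta$, Lemma 4(c) shows that all frequencies required by Lemma 3 at $\xi=A^{\mathsf T}\zeta$ lie in $\Xi^*$. The integrand is then at most $4\theta R^{N+1}\|P\|$. The remaining $\zeta$ contribute at most $2R^N\|P\|\,\eta\|f\|_*$.

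Hence $|\int p\psi\,d\tau|\le Q_1\theta$, where $Q_1=\exp(\mathrm{poly})$ depends on neither $\theta$ nor $\nu'$. Choose $\theta=\varepsilon/(2Q_1)$. Then $\eta=\exp(-\mathrm{poly})$ is admissible, and (11) gives $\max_j\kappa_j\le\varepsilon$. $\square$

### B.8 Proof of Proposition 9 and of part 2 of the Main Theorem

The density $\varphi$ is even, has variance $3/4$, and has Fourier transform supported in $[-4,4]$. Bernstein's inequality in $L^1$ gives $\|\varphi^{(N)}\|_1\le4^N$. For $|t|\le N/22$, the translate $\varphi(\cdot-t)$ therefore differs in $L^1$ from its Taylor polynomial in $t$ of degree $N-1$ by at most $(4|t|)^N/N!\le2^{-N}$.

Take products over the coordinates. For $y\in[-N/22,N/22]^d$, the density of $\delta_y\star D$ is then within
$$(1+2^{-N})^d-1\le2d\,2^{-N}$$
of an $L^1$-valued polynomial in $y$ of degree less than $N$ in each variable.

A ball of radius $\Delta$ has volume at most $(2\pi e\Delta^2/d)^{d/2}\le22^{-d}$. So a maximal $\Delta$-separated subset of this cube has at least $(2N)^d$ points. Choose $k'=N^d+1$ of them.

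By counting dimensions, some nonzero $\tau=\sum_ja_j\delta_{y_j}$ on these points annihilates all polynomials of degree less than $N$ in each variable. Normalize and relabel so that $a_1=1=\max_j|a_j|$. Then $\sum_ja_j=0$ and $\|\tau\star D\|_1\le2k'd\,2^{-N}$. Put
$$\nu=\frac1{2k'-1}\Big(\delta_{y_1}+2\sum_{j\ge2}\delta_{y_j}\Big),\qquad\nu'=\nu-\frac\tau{2k'-1}.$$
Both are probability measures whose nonzero weights are at least $1/(2k'-1)$. Only $\nu$ has an atom at $y_1$. The two mixtures are at total variation distance at most $d\,2^{-N}$. This proves Proposition 9.

For part 2, take $N=\lfloor(k-1)^{1/d}\rfloor$. If $c$ is small and $k$ is large, then $d\le\log k/(4\log\log k)$, so $k^{1/d}\ge\log^4k$. Both mixtures satisfy (1) with $\sigma=1$, $R=k$ and $w=1/(2k)$. An estimator with Hausdorff error less than $\Delta/2$ distinguishes them. It therefore needs at least
$$\frac{2^N}{3d}\ge\exp\big(k^{1/(2d)}\big)\ge\exp\big(k^{c/\Delta^2}\big)$$
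samples. $\square$

## C Analysis of LearnMixture

We prove Proposition 8. The sets $L$ and $\Xi$ have size $\exp(\mathrm{poly})$, which bounds the samples and the running time. By Lemma 2 and Hoeffding's inequality, with probability at least $9/10$ both of the following hold:

- every center is within $\varepsilon_1$ of $L$;
- $|\hat\mu_e-\hat\mu|\le\eta/100$ and $|\hat D_e-\hat D|\le\eta/100$ on $\Xi$.

*The linear program.* Frequencies in $\Xi$ have norm at most $\eta^{-2}$. Moving each center to its nearest point of $L$ thus changes $\hat\nu$ on $\Xi$ by at most $\eta^3$. So the optimum in step 4 is at most $3\eta/100$, and the minimizer satisfies
$$|(\hat\nu'-\hat\nu)\hat D|\le\eta/10\qquad\text{on }\Xi.$$
This function is $4R$-Lipschitz, and every point of $\Xi^*$ is within $J\varepsilon_1(R+1/\eta)\le\eta^3$ of $\Xi$. Hence Theorem 7 applies and gives
$$\nu'(B(y_j,\varepsilon'))\ge w_j-\varepsilon'\qquad\text{for all }j.$$

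*The rounding.* The mass of $\nu'$ outside these balls is at most $k\varepsilon'\le w/4$. So every heavy point is within $3\varepsilon'\le\varepsilon$ of a center. Each ball $B(y_j,\varepsilon')$ contains a point of $L$, and that point is heavy. Since $6\varepsilon'<1$ and $\Delta\ge C_0$, step 5 selects exactly one point for each center.

The weight assigned to that point is at least $w_j-\varepsilon'$. It is at most
$$1-\sum_{i\ne j}(w_i-\varepsilon')\le w_j+k\varepsilon'.$$
Both errors are at most $\varepsilon$. This proves Proposition 8 and part 1 of the Main Theorem. $\square$
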